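# Exponential Ill-Conditioning in Maximal Clique Decomposition for Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conversion approach replaces the matrix variable of a sparse semidefinite program (SDP) by its blocks on the maximal cliques of a chordal graph. Raghunathan and Knyazev showed that this can create degeneracy, and expected the effect of ill-conditioning to grow with the problem size. We measure conditioning by the constant in the Lipschitz error bound for the optimality conditions. If an SDP is primal and dual nondegenerate and strictly complementary with margin $1/\kappa$, this constant is $O(\kappa^4)$. For every such SDP, we show that conversion raises it to at least $e^{(D-3)/(6\kappa^4)}/(144\kappa^4r^2)$, where $r\ge1$ is the rank of the solution and $D$ is the diameter of its support in the (connected) chordal graph. Doubly exponential growth occurs with bounded $\kappa$ and bounded data. For solutions in general position, we determine the constant up to a factor polynomial in $\kappa$ and the matrix order $n$. It is the reciprocal of the smallest positive eigenvalue of a clique block, whether or not the conversion is degenerate. On a tridiagonal example of large order $n$, fixed-penalty ADMM started at zero has error $O(e^{-ck})$ before conversion and $\Omega(k^{-3/2})$ after it, for $k\le2^n$.

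## 1 Introduction

The data of a sparse SDP involve few entries of the matrix variable. The *conversion approach* of Fukuda et al. [8] keeps only the blocks indexed by the maximal cliques of a chordal graph, and ties overlapping blocks together by equality constraints. This makes iterations cheaper, both for interior point methods (IPMs) [20] and for splitting methods such as the alternating direction method of multipliers (ADMM) [18, 21].

Raghunathan and Knyazev [16] found that the conversion has a price. It is primal degenerate whenever the rank of the solution is below the size of a clique intersection on the clique tree, even if the original SDP is nondegenerate. On a $4\times4$ example they observed a worse Schur complement matrix but no additional IPM iterations. They left open whether ill-conditioning becomes more serious on larger problems and affects convergence.

Later work connects convergence to error bounds. ADMM is locally linearly convergent under primal and dual nondegeneracy [10], and also when its limit is strictly complementary [12]. Kang, Jiang and Yang [12] observed that it stalls when the solution has very small positive eigenvalues, and Kang and Yang [13, 14] study such slow regions. Lipschitz error bounds can fail when solutions are not unique [6], although Kang [11] obtains one for degenerate Boolean moment relaxations. Ding and Udell [7] study the conditioning of SDPs with unique, strictly complementary solutions. We know of no earlier estimate of how conversion changes the constant in such a bound.

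### 1.1 Our Contribution

Let $\chi_{\rm orig}$ and $\chi_{\rm conv}$ be the error bound constants of the two formulations (Definition 2). We consider SDPs that are nondegenerate and strictly complementary with margin $1/\kappa$ (Definition 1), with a solution of rank $r\ge1$. They satisfy $\chi_{\rm orig}\le200\kappa^4$. Let $\lambda$ be the smallest positive eigenvalue of a clique block of the solution. We prove the following.

- **Lower bound.** Every such SDP has $\chi_{\rm conv}\ge1/(144\kappa^3r\lambda)$ (Theorem 1). For bounded $\kappa$ and $r$, the margins force $\lambda$ to be exponentially small in the diameter of the support of the solution (Theorem 2). Thus good conditioning of the original SDP is itself a cause of bad conditioning of the conversion.
- **Matching upper bound.** Under a rank condition that holds for solutions in general position, $\chi_{\rm conv}\le(n\kappa)^{O(1)}/\lambda$ (Theorem 3). In that case the degeneracy of [16] cannot by itself make the constant more than polynomially large.
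- **Examples.** On a tridiagonal SDP, conversion turns a linear rate of ADMM, independent of $n$, into a sublinear one for $2^n$ iterations (Theorem 4). A *degenerate* conversion of the same SDP is polynomially conditioned. Another SDP has $\chi_{\rm orig}=O(1)$ and $\chi_{\rm conv}=\Omega(2^{2^{n-1}})$ (Theorem 5).

Several ideas are borrowed. Square-root estimates for the distance to a face go back to Sturm [17]. Passing from a nearly optimal point to a point of small residual follows Brøndsted and Rockafellar [4]. Xiong and Freund [19] relate sets of nearly optimal points to the speed of first-order methods. Theorem 2 is related to the classical decay estimates for band matrices [5].

§2 and §3 describe the two formulations. §4 proves the bounds, §5 gives the examples, and §6 concludes.

### 1.2 Notation

Let $\mathsf N=\{1,\dots,n\}$ with $n\ge2$. The space $\mathbb S^n$ of symmetric matrices has the trace inner product $A\bullet B$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $M^+$ for the pseudo-inverse.

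For $\mathsf C\subseteq\mathsf N$, the vector $v_{\mathsf C}$ and the matrix $A_{\mathsf C}$ are obtained by setting the entries outside $\mathsf C$ and $\mathsf C\times\mathsf C$ to zero. We put $\mathbb S(\mathsf C)=\{A\in\mathbb S^n:A=A_{\mathsf C}\}$.

### 1.3 Background on Graph Theory [3]

Throughout, $\mathsf G(\mathsf N,\mathsf F)$ is a connected chordal graph with maximal cliques $\mathsf C_1,\dots,\mathsf C_\ell$, where $\ell\le n$. We fix a *clique tree*, that is, a tree on the cliques in which those containing any given vertex form a subtree. Each tree edge $(s,t)$ has a nonempty *separator* $\mathsf C_{st}=\mathsf C_s\cap\mathsf C_t$.

Deleting a tree edge leaves two subtrees, which we call its *sides*. The *interior* of a side is the set of vertices that lie in no clique outside that side. The two interiors and the separator partition $\mathsf N$, and no edge of $\mathsf F$ joins the two interiors.

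### 1.4 Matrix Terminology

A matrix in $\mathbb S^n$ is *sparse* if its nonzero off-diagonal entries lie in $\mathsf F$. For $W\in\mathbb S^n$ and an orthogonal projector $\Pi$ we have

$$\|W-\Pi W\Pi\|^2\le2\|(I-\Pi)W\|^2\le2\|W\|_2\,(I-\Pi)\bullet W,\tag{1}$$

where the second inequality requires $W\succeq0$.

## 2 Maximal Clique Decomposition in SDP

Let $A_0,\dots,A_m$ be sparse, and consider

$$\min\ A_0\bullet X\quad\text{s.t.}\quad A_p\bullet X=b_p\ \ (p=1,\dots,m),\quad X\succeq0.\tag{2}$$

Put $L=\{Y\in\mathbb S^n:A_p\bullet Y=0,\ p=1,\dots,m\}$. A matrix $S$ is *dual feasible* if $S\succeq0$ and $S\in A_0+L^\perp$. A primal and dual feasible pair has *gap* $X\bullet S$, and is called optimal if the gap is zero.

**Lemma 1** ([9, Theorem 7], [1, Theorem 2.3]).

(a) If $Y_{\mathsf C_s}\succeq0$ for all $s$, then some $X\succeq0$ has $X_{\mathsf C_s}=Y_{\mathsf C_s}$ for all $s$.

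(b) Every sparse $S\succeq0$ is a sum $\sum_sS_s$ with $0\preceq S_s\in\mathbb S(\mathsf C_s)$.

## 3 Conversion Approach

Split $A_p=\sum_sA_{s,p}$ with $A_{s,p}\in\mathbb S(\mathsf C_s)$. The *conversion SDP* is

$$\begin{aligned}\min\ &\textstyle\sum_sA_{s,0}\bullet X_s\\ \text{s.t.}\ &\textstyle\sum_sA_{s,p}\bullet X_s=b_p&&(p=1,\dots,m),\\ &(X_s)_{\mathsf C_{st}}=(X_t)_{\mathsf C_{st}}&&\text{for all tree edges }(s,t),\\ &0\preceq X_s\in\mathbb S(\mathsf C_s)&&(s=1,\dots,\ell).\end{aligned}\tag{3}$$

Bold letters denote tuples in $\prod_s\mathbb S(\mathsf C_s)$, with inner product $\mathbf X\bullet\mathbf S=\sum_sX_s\bullet S_s$. The map $\mathcal RY=(Y_{\mathsf C_s})_s$ has adjoint $\mathbf S\mapsto\sum_sS_s$.

The equations in (3) say that $\mathbf X=\mathcal RY$ for some $Y$ satisfying the equations in (2). They therefore define a translate of $\mathcal RL$. A tuple $\mathbf S\succeq0$ is dual feasible exactly when $\sum_sS_s\in A_0+L^\perp$.

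### 3.1 Intuition for Ill-conditioning

The dual of (3) must divide a matrix among overlapping cliques. If $u$ is a null vector of the solution supported on a separator, then moving a multiple of $uu^T$ across the separator does not change the objective. This is the non-uniqueness found in [16].

Suppose instead that $u$ has a small positive eigenvalue $\lambda$. The move now leaves the optimal set by a constant distance, but it costs only about $\lambda$. Such eigenvalues are hard to avoid. A well-conditioned solution cannot be large on both sides of a separator on which it is small, and this forces it to decay along the clique tree.

## 4 Conditioning of the Conversion Approach

§4.1 defines the condition number. §4.2 bounds it from below, §4.3 shows that this bound grows exponentially, and §4.4 proves the upper bound.

### 4.1 Regularity and Conditioning in SDPs

**Definition 1.** Let $\kappa\ge1$. The SDP (2) is *$\kappa$-regular* if it has an optimal pair $(X^*,S^*)$ with the following properties, where $P$ is the orthogonal projector onto $\operatorname{range}X^*$ and $Q=I-P$:

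$$\kappa^{-1}P\preceq X^*\preceq\kappa P,\qquad\kappa^{-1}Q\preceq S^*\preceq\kappa Q,\tag{4a}$$

$$\|W\|\le\kappa\operatorname{dist}(W,L^\perp)\quad\text{whenever }W=QWQ\in\mathbb S^n,\tag{4b}$$

$$\|W\|\le\kappa\operatorname{dist}(W,L)\quad\text{whenever }W=PWP\in\mathbb S^n.\tag{4c}$$

These are quantitative forms of strict complementarity, primal nondegeneracy and dual nondegeneracy [2]. Conditions (4b) and (4c) bound the least angle between two subspaces, so they are respectively equivalent to

$$\|B\|\le\kappa\|B-QBQ\|\ \ (B\in L^\perp),\qquad\|W\|\le\kappa\|W-PWP\|\ \ (W\in L).\tag{5}$$

Taking adjoints in (4c) also gives

$$\text{for each }W=PWP\text{ there is }B\in L^\perp\text{ with }PBP=W,\ \|B\|\le\kappa\|W\|.\tag{6}$$

**Assumption 1.** The SDP (2) is $\kappa$-regular and $r=\operatorname{rank}X^*\ge1$.

This assumption is in force throughout §4. Put $\mathbf X^*=\mathcal RX^*$. Let $\Pi_s$ be the orthogonal projector onto the null vectors of $X^*$ supported on $\mathsf C_s$. These are also the null vectors of the block $X_s^*$ supported on $\mathsf C_s$. For each nonzero block, let $\lambda_s$ be its smallest positive eigenvalue, and put $\lambda=\min_s\lambda_s\le\kappa$.

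**Lemma 2.** The optimal pair of (2) is unique. The optimal pairs of (3) are the pairs $(\mathbf X^*,\mathbf S)$ with $\mathbf S\succeq0$ and $\sum_sS_s=S^*$. Such pairs exist, and they satisfy $S_s=\Pi_sS_s\Pi_s$.

*Proof.* An optimal pair of (2) has $X=PXP$ and $S=QSQ$, so (4b) and (4c) give uniqueness. By Lemma 1(a), a feasible pair of (3) yields a feasible pair $(X,\sum_sS_s)$ of (2) with the same gap and with $\mathcal RX=\mathbf X$. This gives the description, and Lemma 1(b) gives existence. The last claim follows from $S_s\bullet X^*=0$. ∎

Both formulations ask for positive semidefinite $X\in\hat X+\mathbb L$ and $S\in\hat S+\mathbb L^\perp$ with $X\bullet S=0$. Here $\mathbb L$ is $L$ or $\mathcal RL$, and $\hat X,\hat S$ are the points of least norm in the two affine sets. Every matrix or tuple $Z$ splits uniquely as $Z=X-S$ with $X,S\succeq0$ and $X\bullet S=0$. Define

$$T(Z)=Z-\operatorname{proj}_{\mathbb L^\perp}(X-\hat X)+\operatorname{proj}_{\mathbb L}(S-\hat S),\qquad\rho(Z)=\|T(Z)-Z\|.$$

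Thus $\rho(Z)^2$ is the sum of the squared primal and dual infeasibilities. It vanishes exactly on the set $\mathcal Z=\{X-S:(X,S)\text{ optimal}\}$. Let $d(Z)=\operatorname{dist}(Z,\mathcal Z)$.

**Definition 2.** The *condition number* of a formulation is

$$\chi=\sup_{Z\notin\mathcal Z}\frac{\min\{1,d(Z)\}}{\rho(Z)}.$$

We denote it by $\chi_{\rm orig}$ for (2) and by $\chi_{\rm conv}$ for (3).

The iteration $Z_{k+1}=T(Z_k)$ is ADMM with unit penalty, in Douglas–Rachford form [13, eq. (4)]. Its primal iterate $X_k$ is the positive part of $Z_k$. A penalty $\sigma$ amounts to replacing $A_0$ by $\sigma A_0$. The map $T$ is nonexpansive, and its iterates converge to a point of $\mathcal Z$ [15].

An *averaged method* is any sequence in which $Z_{k+1}$ is a convex combination of the points $Z_i$ and $2T(Z_i)-Z_i$ with $i\le k$. This includes ADMM with over-relaxation, Halpern anchoring and restarts.

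**Lemma 3.** In either formulation, let $(X',S')$ be a feasible pair with gap $g$, and put $Z'=X'-S'$.

(a) Every averaged method satisfies $\|Z_k-Z'\|^2\le\|Z_0-Z'\|^2+4kg$.

(b) If $d(Z')\ge c$ with $0<c\le1$, then $\chi\ge c^2/(4g)$.

(c) If $\bar X-\bar S$ is the point of $\mathcal Z$ nearest to $Z=X-S$, then
$$X\bullet\bar S+\bar X\bullet S+\rho(Z)^2\le\rho(Z)d(Z).$$
In particular $\rho\le d$ and $\chi\ge1$.

(d) ADMM satisfies $d(Z_{k+1})^2\le\bigl(1-\chi^{-2}\max\{1,d(Z_0)\}^{-2}\bigr)\,d(Z_k)^2$.

(e) If $K\ge1$ and $d(Z)\le K\rho(Z)$ whenever $d(Z)\le1$, then $\chi\le2K$.

*Proof.* Feasibility of $(X',S')$ gives

$$\begin{aligned}T(Z)-Z&=\operatorname{proj}_{\mathbb L}(S-S')-\operatorname{proj}_{\mathbb L^\perp}(X-X'),\\ T(Z)-Z'&=\operatorname{proj}_{\mathbb L}(X-X')-\operatorname{proj}_{\mathbb L^\perp}(S-S').\end{aligned}$$

Hence

$$(T(Z)-Z)\bullet(T(Z)-Z')=(X-X')\bullet(S-S')=g-X\bullet S'-X'\bullet S\le g.\tag{7}$$

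(a) By (7), $\|2T(Z)-Z-Z'\|^2\le\|Z-Z'\|^2+4g$. Now use convexity and induction.

(b) Put $\tau=c^2/(4g)$, and let $Z$ be the fixed point of the contraction $Z\mapsto(Z'+\tau T(Z))/(1+\tau)$. Then $Z-Z'=\tau(T(Z)-Z)$, so (7) gives $(1+\tau)\rho(Z)^2\le g$. Therefore $\rho(Z)\le2g/c$ and $\|Z-Z'\|\le c/2$, and so $d(Z)\ge c/2$.

(c) Apply (7) to $(\bar X,\bar S)$, whose gap is zero, and use Cauchy–Schwarz.

(d) The same identity gives $d(T(Z))^2\le d(Z)^2-\rho(Z)^2$. Now apply the definition of $\chi$.

(e) Only points with $d(Z)>1$ and $\rho(Z)<1/2$ need attention. The ADMM steps from such a point have nonincreasing length. The first iterate with $d\le1$ therefore has $d>1/2$. Its residual is at least $1/(2K)$ and at most $\rho(Z)$. ∎

**Lemma 4.** $\chi_{\rm orig}\le200\kappa^4$.

*Proof.* Let $Z=X-S$ have $d=d(Z)\le1$, and put $\rho=\rho(Z)$. Projection onto the cone is nonexpansive, so $\|X\|_2\le2\kappa$. Lemma 3(c) gives $Q\bullet X\le\kappa\rho d$. By (1), $\|X-PXP\|\le2\kappa\sqrt{\rho d}$. Applying (4c) to $PXP-X^*$ and using $\rho\le d$, we get

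$$\|X-X^*\|\le\kappa\rho+(\kappa+1)\|X-PXP\|\le5\kappa^2\sqrt{\rho d}.$$

The same bound holds for $\|S-S^*\|$ by (4b). Hence $d\le100\kappa^4\rho$, and Lemma 3(e) applies. ∎

### 4.2 Lower Bound for the Conversion SDP

We first construct a dual point that is nearly optimal but far from the optimal set.

**Lemma 5.** Suppose $\lambda_t\le1/(12\kappa^3r)$, and let $u$ be a unit eigenvector of $X_t^*$ for $\lambda_t$. There is a dual feasible $\mathbf S'$ with

$$S_t'\succeq\frac{uu^T+\Pi_t}{6\kappa},\qquad\mathbf X^*\bullet\mathbf S'\le\kappa r\lambda_t,\qquad\max_s\|S_s'\|_2\le2\kappa.$$

*Proof.* By (6), there is $B\in L^\perp$ with $PBP=P$ and $\|B\|_2\le\beta:=\kappa\sqrt r$. For every $v$,

$$v^TBv\ge\|Pv\|^2-2\beta\|Pv\|\|Qv\|-\beta\|Qv\|^2\ge\tfrac12\|Pv\|^2-3\beta^2\|Qv\|^2.$$

So $S'=S^*+\lambda_tB$ satisfies $S'\succeq\frac{\lambda_t}2P+\frac1{2\kappa}Q$ and $\|S'\|_2\le2\kappa$.

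On the other hand, $\|Pu\|^2\le\kappa\,u^TX^*u=\kappa\lambda_t$ and $\Pi_t\preceq Q$. Thus $uu^T+\Pi_t\preceq2\kappa\lambda_tP+3Q$. It follows that the sparse matrix $S'-(uu^T+\Pi_t)/(6\kappa)$ is positive semidefinite.

Decompose this matrix by Lemma 1(b), and add $(uu^T+\Pi_t)/(6\kappa)$ to block $t$. The resulting tuple sums to $S'\in A_0+L^\perp$. Its gap is $X^*\bullet S'=\lambda_t\operatorname{tr}X^*\le\kappa r\lambda_t$. ∎

**Theorem 1.** Suppose Assumption 1 holds. Then

$$\chi_{\rm conv}\ge\frac1{144\kappa^3r\lambda}.$$

Moreover, the following hold for each block with $\lambda_t\le1/(12\kappa^3r)$.

(a) Every averaged method started at $\mathbf X^*-\mathbf S'$, with $\mathbf S'$ from Lemma 5, satisfies

$$d(\mathbf Z_k)\ge\frac1{12\kappa}\quad\text{and}\quad\|\mathbf X_k-\mathbf X^*\|\ge\lambda_t\qquad\text{for all }k<\frac1{576\kappa^3r\lambda_t}.$$

(b) Put $\nu=\sum_s|\mathsf C_s|$, and let $(\mathbf X,\mathbf S)$ be feasible with gap $\nu\mu$. Suppose that it lies in a neighbourhood of the central path: for some $\gamma>0$, all eigenvalues of each $X_sS_s$ on $\mathbb R^{\mathsf C_s}$ are at least $\gamma\mu$. If $\mu\ge\lambda_t$, then $\mathbf S$ has distance at least $\gamma/(6\kappa(\nu+\kappa r))$ from the dual optimal set.

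*Proof.* Put $\mathbf Z'=\mathbf X^*-\mathbf S'$. By Lemma 2, block $t$ of every dual optimal tuple annihilates $u$. Hence $d(\mathbf Z')\ge u^TS_t'u\ge1/(6\kappa)$. Choosing $\lambda_t=\lambda$ and applying Lemma 3(b) gives the bound on $\chi_{\rm conv}$. If $\lambda>1/(12\kappa^3r)$, the bound follows from $\chi_{\rm conv}\ge1$.

(a) Lemma 3(a) gives $\|\mathbf Z_k-\mathbf Z'\|<1/(12\kappa)$, which proves the first inequality. On the range of the projector $uu^T+\Pi_t$, the Rayleigh quotient of $Z_t'$ is at most $\lambda_t-1/(6\kappa)\le-1/(12\kappa)$. So block $t$ of $\mathbf Z_k$ is negative definite on this range. Its positive part therefore has smaller rank than $X_t^*$, and is at distance at least $\lambda_t$ from it.

(b) Since $(\mathbf X-\mathbf X^*)\bullet(\mathbf S-\mathbf S')=0$, we have

$$\frac{u^TX_tu}{6\kappa}\le\mathbf X\bullet\mathbf S'\le\nu\mu+\kappa r\lambda_t\le(\nu+\kappa r)\mu.$$

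On $\mathbb R^{\mathsf C_t}$ we have $X_t\succeq\gamma\mu S_t^{-1}$, so $(u^TX_tu)(u^TS_tu)\ge\gamma\mu$. Thus $u^TS_tu\ge\gamma/(6\kappa(\nu+\kappa r))$, whereas this quantity is zero on the optimal set. ∎

### 4.3 Exponential Growth with the Diameter

Once the clique tree is rooted, we write $\Gamma_t$ for the separator between $t$ and its parent, and $\mathsf N_t$ for the union of the cliques in the subtree of $t$. The next lemma says that each separator controls the solution on the whole subtree below it.

**Lemma 6.** The root can be chosen so that, for every other clique $t$,

$$\|x_{\mathsf N_t}\|^2\le3\kappa^4\|x_{\Gamma_t}\|^2\qquad\text{for all }x\in\operatorname{range}X^*.$$

*Proof.* Call a side *heavy* if its interior supports a unit vector $a$ with $\|Qa\|^2<1/(2\kappa^2)$.

Suppose both sides of a tree edge are heavy, with vectors $a$ and $b$. The matrix $W=ab^T+ba^T$ vanishes on the diagonal and on $\mathsf F$, so $W\in L$. Since $a\perp b$, we have $\|W\|^2=2$, and (1) gives

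$$\|W-PWP\|^2\le2(\|Qa\|^2+\|Qb\|^2)<2/\kappa^2.$$

This contradicts (5).

A side containing a heavy side is heavy. If two heavy sides were disjoint, one would lie in the side opposite to the other, and some edge would have two heavy sides. So heavy sides intersect pairwise. By the Helly property of subtrees, some clique lies in all of them. Take it as the root. Then the subtree of a non-root clique $t$ is not heavy.

Let $x\in\operatorname{range}X^*$ and $a=x_{\mathsf N_t\setminus\Gamma_t}$. Since $S^*x=0$ and $S^*$ is sparse, $a^TS^*a=-a^TS^*x_{\Gamma_t}$. By Cauchy–Schwarz, $a^TS^*a\le x_{\Gamma_t}^TS^*x_{\Gamma_t}\le\kappa\|x_{\Gamma_t}\|^2$. Therefore

$$\|a\|^2\le2\kappa^2\|Qa\|^2\le2\kappa^3\,a^TS^*a\le2\kappa^4\|x_{\Gamma_t}\|^2.$$

Adding $\|x_{\Gamma_t}\|^2$ gives the claim. ∎

**Theorem 2.** Suppose Assumption 1 holds. Let $D$ be the largest distance in $\mathsf G$ between two indices at which the diagonal of $X^*$ is nonzero. Then

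$$\lambda\le\kappa r\,e^{-(D-3)/(6\kappa^4)}\qquad\text{and}\qquad\chi_{\rm conv}\ge\frac{e^{(D-3)/(6\kappa^4)}}{144\kappa^4r^2}.$$

*Proof.* By Theorem 1, it suffices to bound $\lambda$, and we may assume $D>3$. Root the tree as in Lemma 6. Some index $v$ with $X^*_{vv}>0$ has distance at least $(D-1)/2$ from the root clique. Label the cliques on the tree path from the root to a clique containing $v$ by $0,1,\dots,q$, and put $\tau_i=\operatorname{tr}X^*_{\mathsf N_i}$.

Applying Lemma 6 to the columns of $(X^*)^{1/2}$ gives $\operatorname{tr}X^*_{\Gamma_i}\ge\tau_i/(3\kappa^4)$. If $i'>i$ and $\Gamma_{i'}\cap\Gamma_i=\emptyset$, then $\mathsf N_{i'}\subseteq\mathsf N_i\setminus\Gamma_i$, so

$$\tau_{i'}\le\Bigl(1-\frac1{3\kappa^4}\Bigr)\tau_i.\tag{8}$$

Set $i_1=1$, and let $i_{j+1}$ be the first index after $i_j$ whose separator is disjoint from $\Gamma_{i_j}$. Suppose that this process stops at $i_J$.

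The clique $\mathsf C_{i_{j+1}-1}$ meets $\Gamma_{i_j}$ and contains $\Gamma_{i_{j+1}}$. By induction, every vertex of $\Gamma_{i_j}$ is within distance $j-1$ of the root clique. Since $\mathsf C_q$ meets $\Gamma_{i_J}$, the vertex $v$ is within distance $J$. Hence $J\ge(D-1)/2$.

The block $X_q^*$ is nonzero, and (8) gives

$$\lambda\le\tau_q\le\tau_{i_J}\le\kappa r\Bigl(1-\frac1{3\kappa^4}\Bigr)^{J-1}\le\kappa r\,e^{-(D-3)/(6\kappa^4)}.\qquad∎$$

For example, suppose the cliques are intervals of at most $w+1$ indices, as for a band pattern before or after merging neighbouring cliques. If $X^*_{11}X^*_{nn}\ne0$, then $D\ge(n-1)/w$. For bounded $\kappa$ and $w$, every such conversion has a condition number that is at least exponential in $n$.

### 4.4 Upper Bound for the Conversion SDP

**Assumption 2.** For each tree edge with $\operatorname{rank}X^*_{\mathsf C_{st}}<|\mathsf C_{st}|$, the matrices $X^*_{\mathsf C_{st}}$, $X_s^*$ and $X_t^*$ have the same rank.

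This holds when $X^*$ is in *general position*, meaning that its principal submatrices of order $r$ are nonsingular. In particular, it holds for rank-one solutions without zero entries. It allows the degenerate case $r<|\mathsf C_{st}|$ of [16].

In this subsection, $a\lesssim b$ means $a\le(n\kappa)^cb$ for an absolute constant $c$.

**Lemma 7.** There is a dual optimal $\mathbf S^\circ$ with $S_s^\circ\succeq\Pi_s/(\kappa n)$ for all $s$. Moreover, every sparse $W$ with $WP=0$ is a sum $\sum_sW_s$ of symmetric matrices with $W_s=\Pi_sW_s\Pi_s$ and $\|W_s\|\lesssim\|W\|$.

*Proof.* For the first claim, apply Lemma 1(b) to $S^*-\sum_s\Pi_s/(\kappa n)\succeq0$, and add $\Pi_s/(\kappa n)$ to block $s$.

For the second, let $W\ne0$. The sparse matrix $S^*+W/(\kappa\|W\|)$ is positive semidefinite and annihilates $X^*$. Write it as $\sum_sS_s$ by Lemma 1(b). Then $S_s=\Pi_sS_s\Pi_s$ and $\|S_s\|_2\le2\kappa$. Take $W_s=\kappa\|W\|(S_s-S_s^\circ)$. ∎

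The main difficulty is that the error bound must also hold near multipliers that are not strictly complementary. The next lemma applies to all optimal multipliers.

**Lemma 8.** Suppose Assumption 2 holds. Let $\bar{\mathbf S}$ be dual optimal, and let $B$ be sparse with $PBP=0$. Then

$$B=\sum_s\bigl(\bar S_s^{1/2}K_s+K_s^T\bar S_s^{1/2}+W_s\bigr),\tag{9}$$

where $K_s\in\mathbb R^{n\times n}$ vanishes outside $\mathsf C_s\times\mathsf C_s$, $W_s=\Pi_sW_s\Pi_s$ is symmetric, and $\|K_s\|,\|W_s\|\lesssim\lambda^{-1/2}\|B\|$.

*Proof. Step 1: splitting $B$.* Write $B=\sum_sB_s^0$ with $B_s^0\in\mathbb S(\mathsf C_s)$, assigning each entry to one clique. Root the tree as in Lemma 6, and let $B^t$ be the sum of the $B_s^0$ over the subtree of $t$.

For a non-root $t$, Lemma 6 gives a matrix $M_t$ with $\|M_t\|_2^2\le3\kappa^4$, whose columns outside $\Gamma_t$ vanish, such that $M_tx=x_{\mathsf N_t}$ on $\operatorname{range}X^*$. Put $\Xi_t=M_t^TB^tM_t\in\mathbb S(\Gamma_t)$, and put $\Xi_t=0$ at the root. In both cases $P\Xi_tP=PB^tP$. Define

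$$B_t=B_t^0-\Xi_t+\sum_{s\text{ child of }t}\Xi_s\in\mathbb S(\mathsf C_t).$$

Then $\sum_tB_t=B$, $PB_tP=0$ and $\|B_t\|\lesssim\|B\|$. The columns of $B_tP$ are null vectors of $X^*$ supported on $\mathsf C_t$, so $B_tP=\Pi_tB_tP$.

*Step 2: grouping the cliques.* Delete the tree edges with $\operatorname{rank}X^*_{\mathsf C_{st}}=|\mathsf C_{st}|$, and call the resulting components *groups*. Consider the sum of the blocks of $\bar{\mathbf S}-\mathbf S^\circ$ over one side of a deleted edge. It is the negative of the sum over the other side, so it is supported on the separator. Its columns are null vectors of $X^*$, so it is zero. Consequently, for each group $\mathcal B$,

$$H:=\sum_{s\in\mathcal B}\bar S_s=\sum_{s\in\mathcal B}S_s^\circ.$$

For $s,t\in\mathcal B$, we have $\bar S_s\preceq H$ and $\Pi_t\preceq\kappa nH$. Hence $HH^+\Pi_t=\Pi_t$ and $\|\bar S_s^{1/2}H^+\Pi_t\|_2\le\sqrt{\kappa n}$. Therefore the matrices $V_s=\bar S_s^{1/2}H^+\sum_{t\in\mathcal B}B_tP$ satisfy

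$$\|V_s\|\lesssim\|B\|,\qquad\sum_{s\in\mathcal B}\bar S_s^{1/2}V_s=\sum_{t\in\mathcal B}B_tP.\tag{10}$$

*Step 3: restricting to the cliques.* Let $I_s$ be the coordinate projector onto $\mathsf C_s$. The rank of $X^*_{\mathsf C}$ is the dimension of $\{x_{\mathsf C}:x\in\operatorname{range}X^*\}$. So, by Assumption 2, a vector in $\operatorname{range}X^*$ that vanishes on one clique of a group vanishes on all of them. Thus $V_s$ vanishes on $\ker(I_sP)$.

The matrix $K_s=V_s(I_sP)^+$ therefore satisfies $K_sP=V_s$, and it vanishes outside $\mathsf C_s\times\mathsf C_s$. By (4a), the positive eigenvalues of $I_sPI_s$ are at least $\lambda/\kappa$. Hence $\|K_s\|\lesssim\lambda^{-1/2}\|B\|$.

Finally, (10) and $\bar S_sP=0$ show that the sparse matrix $W=B-\sum_s(\bar S_s^{1/2}K_s+K_s^T\bar S_s^{1/2})$ has $WP=0$. Decompose it by Lemma 7. ∎

**Theorem 3.** Suppose Assumptions 1 and 2 hold. Then $\chi_{\rm conv}\le(n\kappa)^c/\lambda$ for an absolute constant $c$.

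*Proof.* Let $\mathbf Z=\mathbf X-\mathbf S$ have $d=d(\mathbf Z)\le1$, and put $\rho=\rho(\mathbf Z)$. Let $\mathbf X^*-\bar{\mathbf S}$ be the nearest point of $\mathcal Z$. Then $\|\mathbf X\|,\|\mathbf S\|\lesssim1$, and Lemma 3(c) gives

$$\mathbf X\bullet\bar{\mathbf S}+\mathbf X^*\bullet\mathbf S\le\rho d,\qquad\rho\le d.\tag{11}$$

Put $\epsilon=\sqrt{\rho d/\lambda}$, so that $\rho\lesssim\lambda^{-1/2}\rho\le\epsilon$. We show that $\mathbf S$ and $\mathbf X$ are at distance $\lesssim\epsilon$ from their optimal sets. This gives $d\lesssim\epsilon$, hence $d\lesssim\rho/\lambda$, and Lemma 3(e) then completes the proof.

*Dual distance.* By (11), $(I-\Pi_s)\bullet S_s\le\epsilon^2$. So (1) gives $\|S_s-\Pi_sS_s\Pi_s\|\lesssim\epsilon$. The matrix $W=\sum_s\Pi_sS_s\Pi_s-S^*$ satisfies $W=QWQ$ and $\operatorname{dist}(W,L^\perp)\lesssim\epsilon$. By (4b), $\|W\|\lesssim\epsilon$.

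Decompose $W$ by Lemma 7, and put $\tilde S_s=\Pi_sS_s\Pi_s-W_s$. These blocks sum to $S^*$, and $\tilde S_s\succeq-\eta\Pi_s$ with $\eta=\max_s\|W_s\|\lesssim\epsilon$. For $\theta=\kappa n\eta/(1+\kappa n\eta)$, the tuple $(1-\theta)\tilde{\mathbf S}+\theta\mathbf S^\circ$ is therefore dual optimal. Its distance from $\mathbf S$ is $\lesssim\epsilon$.

*Primal distance.* There is a sparse $Y\in L$ with $\|\mathbf X-\mathcal R(X^*+Y)\|\le\rho$. The tuple $\mathbf S^\circ-\bar{\mathbf S}$ is orthogonal to the range of $\mathcal R$, so

$$\Pi_s\bullet X_s\lesssim\mathbf X\bullet\mathbf S^\circ\le\mathbf X\bullet\bar{\mathbf S}+\rho\|\mathbf S^\circ-\bar{\mathbf S}\|\lesssim\rho.\tag{12}$$

By (6), choose $B'\in L^\perp$ with $PB'P=PYP$ and $\|B'\|\le\kappa\|Y\|$. Then $B=Y-B'$ is sparse, $PBP=0$, and $B\bullet(X^*+Y)=\|Y\|^2$. Let $\mathbf B$ be the tuple of summands in (9). Then

$$\|Y\|^2=\mathbf B\bullet\mathcal R(X^*+Y)\le\rho\|\mathbf B\|+\sum_s\Bigl(2\|K_s\|\,\|\bar S_s^{1/2}X_s\|+\|W_s\|\,\Pi_s\bullet X_s\Bigr).$$

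By (11), $\|\bar S_s^{1/2}X_s\|^2\le\|X_s\|_2\,X_s\bullet\bar S_s\lesssim\rho d$. Together with (12) and Lemma 8, this gives $\|Y\|^2\lesssim\epsilon\|Y\|$. Hence $\|\mathbf X-\mathbf X^*\|\lesssim\epsilon$. ∎

The $4\times4$ example of [16] satisfies both assumptions. By Lemma 3(d), ADMM approaches the optimal set of its conversion linearly from every starting point, although the multipliers are not unique.

**Corollary 1.** Suppose Assumption 1 holds. There is a set $\mathsf I$ of $r$ indices, depending on $X^*$, such that joining these indices to all other vertices gives a chordal graph whose conversion has $\chi_{\rm conv}\le(n\kappa)^{O(1)}$. The largest clique grows by at most $r$.

*Proof.* Let the columns of $U$ be an orthonormal basis of $\operatorname{range}X^*$. Choose the rows $\mathsf I$ of an $r\times r$ submatrix $U_0$ of largest absolute determinant. By Cramer's rule, the entries of $UU_0^{-1}$ are at most $1$ in absolute value. So $\|U_0^{-1}\|_2^2\le nr$, and $X^*_{\mathsf I}$ has $r$ eigenvalues that are at least $1/(\kappa nr)$.

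The new graph is chordal, and all its maximal cliques and separators contain $\mathsf I$. Thus Assumption 2 holds, and $\lambda\ge1/(\kappa nr)$ by interlacing. Apply Theorem 3. ∎

## 5 Examples

### 5.1 A Tridiagonal SDP

Consider (2) with

$$A_0=\sum_{i=1}^{n-1}(e_i-2e_{i+1})(e_i-2e_{i+1})^T\quad\text{and the single constraint}\quad X_{11}=1.\tag{13}$$

An optimal pair is $X^*=xx^T$ with $x_i=2^{1-i}$, and $S^*=A_0$. We have $1\le\|x\|^2\le4/3$. The positive eigenvalues of $A_0$ are those of the Gram matrix $\operatorname{tridiag}(-2,5,-2)$, so they lie in $[1,9]$. Since $L^\perp$ is spanned by $e_1e_1^T$, both (4b) and (4c) follow from $P_{11}\ge3/4$. Thus (13) is $9$-regular for all $n$.

The cliques are $\{i,i+1\}$, and $\lambda_i=5\cdot4^{-i}$. Theorems 1 and 3 give

$$\Omega(4^n)\le\chi_{\rm conv}\le n^{O(1)}4^n.$$

By Theorem 1(a), for each $\varepsilon$ between $4^{-n}$ and a small constant, there is a start from which every averaged method needs $\Omega(1/\varepsilon)$ iterations to reach primal error $\varepsilon$. A slowdown also occurs from the zero start.

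**Theorem 4.** Fix a penalty $\sigma>0$ and run ADMM from zero. There are constants $c,C,n_0>0$, depending only on $\sigma$, such that for $n\ge n_0$,

$$\begin{aligned}\|X_k-X^*\|&\le Ce^{-ck}&&\text{on (13), for all }k\ge1,\\ \|\mathbf X_k-\mathbf X^*\|&\ge c\,k^{-3/2}&&\text{on its conversion, for }1\le k\le2^n.\end{aligned}$$

*Proof.* Replace $A_0$ by $\sigma A_0$. The SDP is then $9\max\{\sigma,1/\sigma\}$-regular. In both formulations, the first iterate is $T(0)=\hat X-\hat S$.

For the original SDP, $d(Z_1)=\|(1+\sigma)e_1e_1^T-X^*\|$ is bounded independently of $n$. Lemmas 3(d) and 4 give the first claim.

For the conversion, we display the blocks as $2\times2$ matrices. The dual affine set consists of the tuples

$$S_i(a)=\sigma\begin{bmatrix}a_i&-2\\-2&5-a_{i+1}\end{bmatrix},\qquad a_1,\dots,a_{n-1}\in\mathbb R,\quad a_n=1.$$

Its point of least norm has $a_1=0$ and $a_i=5/2$ for $1<i<n$. The primal point of least norm has a single nonzero entry, equal to $1$.

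Given $k\le2^n$, put $j=\lceil\log_4k\rceil$ and $J=\lceil3j/2\rceil+C_0$, where the positive integer $C_0$ is fixed below. For $n\ge n_0$, we have $J\le n-2$. Choose

$$a_i=\frac{1+4^{i-j+1}}{1+4^{i-j}}\in[1,4]\quad(i\le J),\qquad a_i=\frac52\quad(J<i<n).$$

Then $a_i(5-a_{i+1})=4$ for $i<J$. For $J\le i<n$, both factors are at least $5/2$. So $\mathbf S(a)$ is dual feasible, and its gap with $\mathbf X^*$ is $\sigma(a_1-1)\le12\sigma4^{-j}\le12\sigma/k$.

Put $\mathbf Z'=\mathbf X^*-\mathbf S(a)$. The primal and dual parts of $\mathbf Z_1-\mathbf Z'$ are orthogonal. Each $a_i$ with $1<i\le J$ appears in two entries and differs from $5/2$ by at most $3/2$. Lemma 3(a), applied from $\mathbf Z_1$, therefore gives

$$\|\mathbf Z_k-\mathbf Z'\|^2\le\tfrac92\sigma^2J+C_1,\tag{14}$$

where $C_1$ depends only on $\sigma$.

Suppose that $\|\mathbf X_k-\mathbf X^*\|\le\delta4^{-J}$, and consider a block $i$ with $j+i_0\le i<J$. Write this block of $\mathbf Z_k$ as $X_{k,i}-S_{k,i}$. The matrix $4^iX_{k,i}$ is within $\delta$ of $(2,1)^T(2,1)$. By complementarity, $S_{k,i}$ is a multiple of $yy^T$, where the unit vector $y$ is orthogonal to the leading eigenvector of $X_{k,i}$. As $\delta\to0$ and $i_0\to\infty$, uniformly in $i,j,k,n$,

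$$y\to\pm\tfrac1{\sqrt5}(1,-2)^T,\qquad X_{k,i}-X_i^*\to0,\qquad S_i(a)\to\sigma ww^T,\quad w=(2,-1)^T.$$

The squared distance from $ww^T$ to the line spanned by $yy^T$ is $25-(w^Ty)^4$, which tends to $25-256/25>14$. We can thus fix $\delta$ and $i_0$, depending only on $\sigma$, so that each such block contributes at least $14\sigma^2$ to (14). This gives

$$14(J-j-i_0)\le\tfrac92J+C_1/\sigma^2.$$

Since $\frac{19}2\cdot\frac32>14$, this inequality is false once $C_0$ is large enough. Hence $\|\mathbf X_k-\mathbf X^*\|>\delta4^{-J}\ge ck^{-3/2}$. ∎

### 5.2 Degeneracy versus Ill-conditioning

The conversion of (13) is primal nondegenerate in the sense of [16]. Indeed, if $\sum_i\theta_i(e_i-2e_{i+1})(e_i-2e_{i+1})^T$ is a multiple of $e_1e_1^T$, then its off-diagonal entries force $\theta=0$.

Now add the index $1$ to every clique. For $n\ge4$, the separators have size $2>r$, so the new conversion is primal degenerate by [16, Theorem 1]. It also has $\lambda\ge1$, so Theorem 3 gives $\chi_{\rm conv}\le n^{O(1)}$. The degenerate conversion is thus exponentially better conditioned than the nondegenerate one.

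Such a remedy cannot be chosen from the sparsity pattern alone. Take any chordal extension of the path other than the complete graph, and an index $v$ outside some maximal clique. Consider the constraint $X_{vv}=1$ and the cost

$$A_0=\sum_{i\ne v}(e_i-\delta e_{i'})(e_i-\delta e_{i'})^T,$$

where $i'$ is the neighbour of $i$ on the path towards $v$. The solution is $xx^T$ with $x_i=\delta^{|i-v|}$. As $\delta\downarrow0$, the optimal pair tends to $(e_ve_v^T,\,I-e_ve_v^T)$. So the SDP is eventually $2$-regular, while $\lambda\to0$ and hence $\chi_{\rm conv}\to\infty$.

### 5.3 Doubly Exponential Ill-conditioning

**Theorem 5.** For each $n\ge5$, there is a $9$-regular SDP of order $n$ with data entries in $\{0,\pm1,\pm2,\frac12\}$, whose sparsity graph is a tree, such that $r=1$ and the conversion on this tree has $\lambda\le2^{1-2^{n-1}}$. Consequently, $\chi_{\rm orig}=O(1)$ and $\chi_{\rm conv}=\Omega(2^{2^{n-1}})$.

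*Proof.* We use repeated squaring, as in Khachiyan's well-known example. Index the matrix by $0,\dots,q+1$, where $q=n-2$. Define $A_0$ by

$$v^TA_0v=\sum_{i=1}^qv_i^2+(v_q-v_{q+1})^2,$$

and impose

$$X_{00}=1,\qquad2X_{01}=\tfrac12,\qquad2X_{0i}-2X_{i-1,i-1}=0\quad(2\le i\le q).$$

Denote the constraint matrices by $H_0,\dots,H_q$. The sparsity graph is a star centred at $0$, with one further edge $(q,q+1)$.

Let $x_0=1$, $x_i=2^{-2^i}$ for $1\le i\le q$, and $x_{q+1}=x_q$. Then $X^*=xx^T$ is feasible, and $1\le\|x\|^2\le2$. Define $w_q=1$ and $w_i=1+2w_{i+1}x_{i+1}$, so that $1\le w_i\le2$. Put

$$S^*=A_0-\sum_{i=1}^qw_ix_iH_i+\Bigl(\sum_{i=1}^qw_ix_i^2\Bigr)H_0.$$

With $y_i=v_i-x_iv_0$ for $1\le i\le q+1$, expansion gives

$$v^TS^*v=\sum_{i=1}^qw_iy_i^2+(y_q-y_{q+1})^2.$$

This form in $y$ has eigenvalues in $[1/3,3]$. The map $v\mapsto y$ has kernel $\mathbb Rx$, and its positive singular values lie in $[1,\sqrt2]$. Hence the pair is optimal and (4a) holds. Condition (4c) follows from $H_0\bullet P\ge1/2$.

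For (4b), let $B=\sum_{i=0}^q\alpha_iH_i$, and put $\alpha=(\alpha_1,\dots,\alpha_q)$ and $\alpha_{q+1}=0$. Then

$$(Bx)_0=\alpha_0+\sum_{i=1}^q\alpha_ix_i,\qquad(Bx)_i=\alpha_i-2x_i\alpha_{i+1}\quad(1\le i\le q).$$

Since $x_i\le1/4$ for $i\ge1$, we get $\|\alpha\|\le2\|Bx\|$ and $|\alpha_0|\le3\|Bx\|$. Thus

$$\|B\|^2\le\alpha_0^2+6\|\alpha\|^2\le33\|Bx\|^2\le66\|B-QBQ\|^2,$$

which gives the first condition in (5).

Finally, the block on $\{q,q+1\}$ has the eigenvalue $2x_q^2=2^{1-2^{n-1}}$. Apply Lemma 4 and Theorem 1. ∎

This example also affects IPMs. Consider a feasible IPM on the conversion that stays in the neighbourhood of Theorem 1(b), starts with $\mu\ge1$, and reduces $\mu$ by at most a fixed factor per iteration. It needs $\Omega(2^n)$ iterations before its dual iterate is closer than $\gamma/(54(2n+7))$ to the optimal set.

For the original SDP, taking $Z=Z'$ in (7) gives $\rho(Z')^2\le g$. So every feasible pair with small gap $g$ is within $O(\sqrt g)$ of the solution, uniformly in $n$.

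### 5.4 The Rank Condition

Assumption 2 cannot be dropped from Theorem 3. Take $n=3$, the constraint $X_{11}+2X_{12}=1$, and

$$A_0=\begin{bmatrix}0&0&0\\0&2&1\\0&1&2\end{bmatrix}.$$

This SDP is regular, with $X^*=e_1e_1^T$ and $S^*=A_0$. Its cliques are $\{1,2\}$ and $\{2,3\}$, and $\lambda=1$. For $\tau>0$ and $v=e_1+\tau e_2$, take the complementary pair

$$\mathbf X=\bigl(vv^T/(1+2\tau),\,0\bigr),\qquad\mathbf S=(0,\,A_0).$$

It has $\rho\le\tau^2$ and $d\ge\tau/(1+2\tau)$, so $\chi_{\rm conv}=\infty$. The mechanism is the one in [6, §4.2.1], produced here by the conversion itself.

## 6 Conclusions & Future Work

For regular SDPs satisfying Assumption 2, the condition number of the conversion is $1/\lambda$ up to a factor polynomial in $n$ and $\kappa$. The zero eigenvalues responsible for the degeneracy in [16] then cost at most a polynomial factor. Small positive eigenvalues cost much more, and for bounded $\kappa$ and $r$ they are unavoidable when the support of the solution has large diameter.

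Our bounds for splitting methods assume a fixed penalty and exclude extrapolation beyond $2T(Z)-Z$. Our bound for IPMs concerns the distance to the optimal multipliers, and not the number of iterations needed to reach a given gap. Corollary 1 suggests enlarging the cliques during a run, using an approximate solution. It remains open whether this can be done with a guarantee on the total cost.

## References

1. J. Agler, J. W. Helton, S. McCullough, L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.* 107, 1988.
2. F. Alizadeh, J.-P. Haeberly, M. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.* 77, 1997.
3. J. Blair, B. Peyton. An introduction to chordal graphs and clique trees. In *Graph Theory and Sparse Matrix Computation*, Springer, 1993.
4. A. Brøndsted, R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* 16, 1965.
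5. S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. *Math. Comp.* 43, 1984.
6. L. Ding, H. Lu, J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.
7. L. Ding, M. Udell. On the simplicity and conditioning of low rank semidefinite programs. arXiv:2002.10673.
8. M. Fukuda, M. Kojima, K. Murota, K. Nakata. Exploiting sparsity in semidefinite programming via matrix completion I: general framework. *SIAM J. Optim.* 11, 2001.
9. R. Grone, C. Johnson, E. Sá, H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.* 58, 1984.
10. D. Han, D. Sun, L. Zhang. Linear rate convergence of the alternating direction method of multipliers for convex composite programming. *Math. Oper. Res.* 43, 2018.
11. S. Kang. Benign degeneracy for first-order methods in exact Boolean moment-SOS relaxations. arXiv:2610.20270.
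12. S. Kang, X. Jiang, H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. *Math. Program.*, 2026. arXiv:2503.20142.
13. S. Kang, H. Yang. Local second-order limit dynamics of the alternating direction method of multipliers for semidefinite programming. arXiv:2602.20103.
14. S. Kang, H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449.
15. P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.
16. A. U. Raghunathan, A. V. Knyazev. Degeneracy in maximal clique decomposition for semidefinite programs. *American Control Conference*, 2016. arXiv:1509.08021.
17. J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.
18. Y. Sun, M. S. Andersen, L. Vandenberghe. Decomposition in conic optimization with partially separable structure. arXiv:1306.0057.
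19. Z. Xiong, R. M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. arXiv:2406.01942.
20. R. Y. Zhang, J. Lavaei. Sparse semidefinite programs with guaranteed near-linear time complexity via dualized clique tree conversion. arXiv:1710.03475.
21. Y. Zheng, G. Fantuzzi, A. Papachristodoulou, P. Goulart, A. Wynn. Chordal decomposition in operator-splitting methods for sparse semidefinite programs. arXiv:1707.05058.
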